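\documentclass{amsart}
\usepackage{amssymb,amsmath,mathrsfs}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\psdrank}{psdrank}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[PSD Ranks of Separable Hermitian Tensors with White Noise]
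{PSD Ranks of Separable Hermitian Tensors\\ with White Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A separable Hermitian tensor is a sum of Kronecker products of psd matrices, and its psd rank is the least number of terms in such a sum. For $m\ge2$ modes of dimension $n$, Carath\'eodory's theorem bounds it by $n^{2m}$. This paper asks how many terms are needed well inside the separable cone, when a separable tensor is mixed with a fraction $\delta\le 1/2$ of white noise. We prove that the largest psd rank is
$\min\{n^{2m},(n^m/\delta)^{4m/(2m+1)}\}$, up to factors depending only on $m$. The same is true for decompositions into rank-1 terms. For two modes and a fixed noise level, the answer is $n^{16/5}$. The upper bound holds for arbitrary dimensions and depends only on a condition number of the tensor. All decompositions are exact.
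\end{abstract}

\maketitle

\section{Introduction}

Hermitian tensors represent the mixed states of composite quantum systems, and the separable ones represent the states without entanglement. A positive decomposition is the most direct certificate of separability, so it is of interest to know how long such a certificate must be.

Let $m\ge2$ and $n_1,\ldots,n_m\ge2$, and put $M=n_1\cdots n_m$. A tensor $\cH$ of order $2m$ and dimension $(n_1,\ldots,n_m,n_1,\ldots,n_m)$ is \emph{Hermitian} if exchanging its first $m$ labels with its last $m$ labels conjugates its entries. These tensors form a real vector space $\C^{[n_1,\ldots,n_m]}$ of dimension $M^2$. Using the two groups of labels as row and column labels, we identify $\cH$ with its $M\times M$ Hermitian flattening matrix $H$. The $m$ factors $\C^{n_j}$ are called \emph{modes}, and $\boxtimes$ is the Kronecker product.

\subsection{Separable tensors and their ranks}

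\begin{definition}[\cite{DNY,NY}]
A \emph{psd decomposition} of $H\in\C^{[n_1,\ldots,n_m]}$ is an equation
\begin{equation}\label{eq:psd}
H=\sum_{i=1}^s B_1^i\boxtimes\cdots\boxtimes B_m^i
\end{equation}
with Hermitian positive semidefinite (psd) matrices $B_j^i\in\C^{n_j\times n_j}$. If one exists, $H$ is \emph{separable}, and the least $s$ is the \emph{psd rank} $\psdrank(H)$. If all $B_j^i$ have rank one, \eqref{eq:psd} is a \emph{positive decomposition}. The least number of terms in a positive decomposition is the \emph{length} $\len(H)$.
\end{definition}

The separable tensors form a closed convex cone $\sS$, which has the identity $I$ in its interior. Its elements of trace one are the \emph{separable states}. Vectorizing the factors in \eqref{eq:psd} gives a tensor $\bT(H)\in\C^{n_1^2\times\cdots\times n_m^2}$, and
\begin{equation}\label{eq:chain}
\rank \bT(H)\le\psdrank(H)\le\len(H)\le M^2 .
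\end{equation}
The last inequality is Carath\'eodory's theorem. Dressler, Nie and Yang \cite{DNY} showed that the first one is an equality for generic decompositions with few terms, and used this to certify separability. They left open the case of higher psd ranks, as well as the problem of finding shortest positive decompositions.

If a tensor is known only up to a small error, its separability can be established only when it lies inside $\sS$ with some margin. We measure the margin as follows.

\begin{definition}
For $H$ in the interior of $\sS$, let $\lambda(H)$ be the largest $\lambda$ with $H-\lambda I\in\sS$. The \emph{condition number} of $H$ is $\kappa(H):=\tr(H)/\lambda(H)$.
\end{definition}

One always has $\kappa(H)\ge M$. For $0<\delta<1$, the inequality $\kappa(H)\le M/\delta$ holds if and only if $H/\tr H$ has the form
\begin{equation}\label{eq:noise}
\rho_\delta:=(1-\delta)\rho+\delta I/M
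\end{equation}
for a separable state $\rho$. That is, a fraction $\delta$ of $H$ is white noise.

\begin{problem}\label{prob:main}
How large can the psd rank and the length be for a given condition number? In particular, which end of \eqref{eq:chain} describes separable tensors that contain a fixed fraction of white noise?
\end{problem}

The closest earlier results come from dimension counts. Lockhart \cite{Loc} proved that almost every separable state has length at least $M^2/(1+2\sum_j(n_j-1))$; see also \cite{CD}. In $\C^{[n,n]}$ this gives length at least $n^3/4$, while his corresponding bound for the psd rank is $n^2$. Hansen et al.\ \cite{HHMS} suggested that far fewer than $M^2$ terms may always suffice. Lower bounds obtained from zero sets of nonnegative polynomials appear in \cite{HK} for lengths and in \cite{dDK} for moment problems. They concern boundary points of the cone. Sharp results for two modes are known when $\rank\bT(H)=2$ \cite{Car}, and when $\rank\bT(H)=3$ and $n_1=2$ \cite{VM}.

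There is also a substantial theory of short \emph{approximate} decompositions. The error is measured in a norm in \cite{DKN,MPVW}, and the distance to the boundary is exploited in \cite{MPVW}. The error is measured in the order of a cone in \cite{BSS,Sau,Fri}, where the number of terms is governed by a barrier parameter. To our knowledge, no upper bound of smaller order than $M^2$ was known for exact decompositions of all the tensors \eqref{eq:noise}, even for $\delta=1/2$.

\subsection{Contributions}

We solve Problem~\ref{prob:main} for equal dimensions, up to factors depending only on $m$. Throughout, let
\[
\theta:=\frac{4m}{2m+1}.
\]

First, we prove that
\[
\psdrank(H)\le\len(H)\le C_m\,\kappa(H)^{\theta}
\]
for all dimensions $n_1,\ldots,n_m$ (Theorem~\ref{thm:upper}). The proof removes terms from a given decomposition of $H-\lambda(H) I$ and lets the identity absorb the error. In each mode we single out at most $k$ dominant directions. The block of $H$ on these directions is preserved exactly, which costs about $k^{2m}$ terms. The error elsewhere can be absorbed as long as about $\kappa(H)^2/k$ terms remain. The exponent $\theta$ balances these two numbers.

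Second, we prove that this bound is attained, even by the psd rank (Theorem~\ref{thm:lower}). Consequently, for $n_1=\cdots=n_m=n$ and $0<\delta\le1/2$, the largest psd rank and the largest length of a tensor \eqref{eq:noise} both have order
\begin{equation}\label{eq:law}
\min\big\{n^{2m},(n^m/\delta)^{\theta}\big\}
= n^{2m}\min\big\{1,(\delta\sqrt n)^{-\theta}\big\}
\end{equation}
(Theorem~\ref{thm:main}). Thus noise improves the order of Carath\'eodory's bound precisely when $\delta\sqrt n\to\infty$, whatever $m$ is. For $m=2$ and fixed $\delta$, the order is $n^{16/5}$. The results quoted above placed the psd rank between $n^2$ and $n^4$, and the length between $n^3/4$ and $n^4$.

Section~\ref{sec:prelim} collects the probabilistic tools. The upper bound is proved in Section~\ref{sec:upper} and the lower bound in Section~\ref{sec:lower}. Section~\ref{sec:concl} lists some remaining questions.

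\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ depending only on $m$, and $a\asymp b$ if $a\lesssim b\lesssim a$. The letter $C$ always denotes such a constant, and $[n]=\{1,\ldots,n\}$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. The nuclear norm $\|\cdot\|_*$ of matrices or tensors has as unit ball the convex hull of the tensor products of complex unit vectors. The \emph{first marginal} $H_1$ of $H$ is its partial trace over the modes $2,\ldots,m$. The letter $g$ denotes a standard real Gaussian vector.

The dual cone of $\sS$ for $\langle W,H\rangle=\tr(WH)$ is denoted by $\sP$. Its nonzero elements have positive trace, and we put $\sP_1=\{W\in\sP:\tr W=1\}$. The \emph{order norm} of a Hermitian tensor $E$ is
\begin{equation}\label{eq:ordernorm}
\|E\|_{\sS}:=\min\{t\ge0: tI\pm E\in\sS\}=\max_{W\in\sP_1}|\langle W,E\rangle| .
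\end{equation}
If $0\preceq A_j\preceq B_j$ for all $j$, then a telescoping sum shows that
\begin{equation}\label{eq:mono}
B_1\boxtimes\cdots\boxtimes B_m-A_1\boxtimes\cdots\boxtimes A_m\in\sS .
\end{equation}

\subsection{Random matrices}

We use three standard inequalities. For complex $d_1\times d_2$ matrices $A_i$, one has \cite[Section~4.1]{Tro}
\begin{equation}\label{eq:khin}
\E\Big\|\sum_i g_iA_i\Big\|^2\le 2\big(1+\log(d_1+d_2)\big)
\max\Big\{\Big\|\sum_iA_iA_i^*\Big\|,\Big\|\sum_iA_i^*A_i\Big\|\Big\}.
\end{equation}
Next, let $X$ be a random $d\times d$ matrix with $\|X\|\le B$ and $\|\E XX^*\|,\|\E X^*X\|\le v$. The average $X^{(s)}$ of $s$ independent copies satisfies \cite[Corollary~6.2.1]{Tro}
\begin{equation}\label{eq:bern}
\Pr\big(\|X^{(s)}-\E X\|\ge t\big)\le 2d\exp\Big(\frac{-st^2/2}{v+2Bt/3}\Big).
\end{equation}
Finally, let $\eps_i$ be independent uniform signs, let $T\subset\R^K$ be bounded, and let $\psi:\R\to\R$ be $1$-Lipschitz with $\psi(0)=0$. Then \cite[Theorem~4.12]{LT}
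\begin{equation}\label{eq:contr}
\E\sup_{t\in T}\Big|\sum_i\eps_i\psi(t_i)\Big|\le 2\,\E\sup_{t\in T}\Big|\sum_i\eps_it_i\Big| .
\end{equation}

\begin{lemma}\label{lem:wishart}
Let $G=\sum_{i=1}^r g_i\beta_i\,y_ib_i^*$, where $\beta_i\in\C$ and the vectors $y_i\in\C^{d_1}$, $b_i\in\C^{d_2}$ have norm at most one. Suppose that $0\le t\le s$ and
\[
\Big\|\sum_i|\beta_i|^2y_iy_i^*\Big\|\le s^2,\qquad
\Big\|\sum_i|\beta_i|^2b_ib_i^*\Big\|\le t^2 .
\]
Then $\E\|GG^*-\E GG^*\|^2\lesssim \ell^2s^2t^2$, where $\ell=\log(r+d_1+d_2)$.
\end{lemma}

\begin{proof}
Let $G'$ be an independent copy of $G$. The pair $U=(G+G')/\sqrt2$, $V=(G-G')/\sqrt2$ has the same distribution as $(G,G')$, and $GG^*-G'G'^*=UV^*+VU^*$. By Jensen's inequality,
\[
\E\|GG^*-\E GG^*\|^2\le4\,\E\|GG'^*\|^2 .
\]
Fix $G$ and apply \eqref{eq:khin} to $GG'^*=\sum_ig_i'\overline{\beta_i}(Gb_i)y_i^*$. This gives
\[
\E\|GG'^*\|^2\lesssim \ell\,\big(t^2\,\E\|G\|^2+s^2\,\E\max_i\|Gb_i\|^2\big).
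\]
By \eqref{eq:khin}, $\E\|G\|^2\lesssim\ell s^2$. For each $i$ we have $\E\|Gb_i\|^2\le\sum_{l}|\beta_l|^2|b_l^*b_i|^2\le t^2$. Applying \eqref{eq:khin} to the block diagonal matrix with blocks $Gb_1,\ldots,Gb_r$ therefore gives $\E\max_i\|Gb_i\|^2\lesssim\ell t^2$.
\end{proof}

\subsection{Partial colorings}

The next lemma is a form of the partial coloring theorems of Giannopoulos \cite{Gia} and Rothvoss \cite{Rot}. We include Rothvoss's argument for the version we need.

\begin{lemma}\label{lem:color}
There are absolute constants $\eta>0$ and $r_0$ with the following property. Let $r\ge r_0$, let $L\subseteq\R^r$ be a subspace of codimension at most $\eta r$, and let $p$ be a seminorm on $\R^r$ with $\E p(g)\le a$, where $a>0$. Then there is $c\in L\cap[-1,1]^r$ such that $p(c)\le4a$ and at least $\eta r/2$ coordinates of $c$ equal $-1$.
\end{lemma}

\begin{proof}
Let $K=\{c\in L:p(c)\le 4a\}$. For $J\subseteq[r]$ with $|J|\le\eta r$, let $L_J$ consist of the vectors in $L$ that vanish on $J$, and let $g_J$ be the orthogonal projection of $g$ onto $L_J$. Then $\E p(g_J)\le a$ by Jensen's inequality, and $\E\|g-g_J\|^2\le2\eta r$. By Markov's inequality, $\dist(g,K\cap L_J)\le\sqrt{8\eta r}$ with probability at least $1/2$. If $\eta\le1/800$, Gaussian concentration gives
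\[
\Pr\big(\dist(g,K\cap L_J)>\sqrt r/5\big)\le e^{-r/200}.
\]
For small $\eta$ there are at most $e^{r/400}$ sets $J$. On the other hand, $\dist(g,[-1,1]^r)^2/r$ converges in probability to $\E(|g_1|-1)_+^2>1/10$. So for large $r$ there is a point $g$ that is within $\sqrt r/5$ of every $K\cap L_J$, but not of the cube.

Let $c$ be the point of $K\cap[-1,1]^r$ nearest to $g$, and let $J=\{i:|c_i|=1\}$. By convexity, $c$ remains the nearest point when the inactive constraints $|c_i|\le1$, $i\notin J$, are dropped. The enlarged set contains $K\cap L_J$. Since $\|g-c\|>\sqrt r/5$, we must have $|J|>\eta r$. One of $c$ and $-c$ is as required.
\end{proof}

\section{Short positive decompositions}\label{sec:upper}

This section proves the upper bound. We first estimate the order norm of a random reweighting of a decomposition. We then use the estimate to remove terms, and finally turn the resulting approximation into an exact decomposition.

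\subsection{An estimate for the order norm}

Let $u$ be a standard complex Gaussian vector, so that $\E uu^*=I$, and put $q_u(x)=|u^*x|^2-\|x\|^2$. Wick's formula gives
\begin{align}
\E\,(u^*x)\overline{(u^*x')}\,uu^*&=(x'^*x)I+xx'^*,\label{eq:w1}\\
\E\,q_u(x)\,uu^*&=xx^*,\label{eq:w2}\\
\E\,q_u(x)q_u(x')\,uu^*&=|x^*x'|^2I+(x^*x')\,xx'^*+(x'^*x)\,x'x^*.\label{eq:w3}
\end{align}
Define four row vectors, of which $f_2$ has length one:
\[
f_0(u,x)=(u^*x)\,x^*,\quad f_1(u,x)=\overline{f_0(u,x)},\quad
f_2(u,x)=q_u(x),\quad f_3(u,x)=(x\boxtimes\overline x)^* .
\]
Let $\Psi_\nu(x,x')=\E\,[f_\nu(u,x)f_\nu(u,x')^*]\,uu^*$. Then $\Psi_3(x,x')=|x^*x'|^2I$, so \eqref{eq:w1} and \eqref{eq:w3} yield
\begin{equation}\label{eq:kernel}
\Psi_2+\Psi_3=\Psi_0+\Psi_1 .
\end{equation}
This identity lets us replace an expression that is quadratic in $u$ by expressions that are linear in $u$ or in $\overline u$.

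\begin{proposition}\label{prop:key}
Let $k\ge1$ be real, with $M\le k^{m+1/2}$, and let $r\le M^2$. For $i\in[r]$, let $y_i,z_i\in\C^{n_1}$ and $x_i^j\in\C^{n_j}$, $2\le j\le m$, have norm at most one. Let $a_i\in\R$ satisfy
\[
\sum_ia_i^2\le1,\qquad \Big\|\sum_ia_i^2y_iy_i^*\Big\|\le\frac1k .
\]
For $c\in\R^r$, put
\[
E(c)=\sum_{i=1}^rc_ia_i\,(y_iz_i^*+z_iy_i^*)\boxtimes x_i^2(x_i^2)^*\boxtimes\cdots\boxtimes x_i^m(x_i^m)^* .
\]
Then there are a subspace $L\subseteq\R^r$ of codimension $\lesssim k^{2m}$ and a seminorm $p$ on $\R^r$ such that $\E p(g)\lesssim k^{-1/2}$ and $\|E(c)\|_{\sS}\le p(c)$ for all $c\in L$.
\end{proposition}

\begin{proof}
Let $u^j\in\C^{n_j}$, $2\le j\le m$, be independent standard complex Gaussian vectors, and let $u=u^2\boxtimes\cdots\boxtimes u^m$. If $F$ is a matrix with $n_1$ rows whose entries are polynomials in these vectors and their conjugates, then
\[
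\Phi(F):=\E_u\,[FF^*\boxtimes uu^*]\in\sS .
\]

\emph{Step 1: a quadratic bound.}
For $\pi=(\pi_2,\ldots,\pi_m)\in\{0,1,2,3\}^{m-1}$, let
\[
F_\pi(c)=\sum_ic_ia_i\,y_i\,\big(z_i^*\boxtimes f_{\pi_2}(u^2,x_i^2)\boxtimes\cdots\boxtimes f_{\pi_m}(u^m,x_i^m)\big).
\]
By independence,
\[
\Phi(F_\pi(c))=\sum_{i,l}c_ic_la_ia_l\,(z_i^*z_l)\,y_iy_l^*\boxtimes
\Psi_{\pi_2}(x_i^2,x_l^2)\boxtimes\cdots\boxtimes\Psi_{\pi_m}(x_i^m,x_l^m).
\]
Applying \eqref{eq:kernel} in each mode gives
\begin{equation}\label{eq:decouple}
\sum_{\pi\in\{2,3\}^{m-1}}\Phi(F_\pi(c))=\sum_{\pi\in\{0,1\}^{m-1}}\Phi(F_\pi(c)).
\end{equation}
The matrix $F=F_{(2,\ldots,2)}(c)$ is square. By \eqref{eq:w2}, for every real $t$,
\[
t^2I+tE(c)+\Phi(F)=\Phi(tI+F)\in\sS .
\]
Pairing with $W\in\sP_1$ produces a nonnegative quadratic polynomial in $t$. Hence $\langle W,E(c)\rangle^2\le4\langle W,\Phi(F)\rangle$. Every term of \eqref{eq:decouple} is separable, so
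\begin{equation}\label{eq:quad}
\langle W,E(c)\rangle^2\le4\sum_{\pi\in\{0,1\}^{m-1}}\langle W,\Phi(F_\pi(c))\rangle .
\end{equation}

\emph{Step 2: the subspace and the seminorm.}
Fix $\pi\in\{0,1\}^{m-1}$. Then
\[
F_\pi(c)=\sum_ic_ia_i\,\xi_i\,y_ib_i^* ,
\]
where the vectors $b_i\in\C^M$ are nonrandom and have norm at most one. The scalar $\xi_i$ is the product over $j$ of $(u^j)^*x_i^j$, conjugated when $\pi_j=1$. All the $\xi_i$ are linear combinations of the same $M/n_1$ monomials.

Let $Q$ be the spectral projector of $\sum_ia_i^2b_ib_i^*$ for the eigenvalues greater than $k^{-3/2}$. That matrix has trace at most one, so $\rank Q\le k^{3/2}$. The requirement that $F_\pi(c)Q$ vanish identically in $u^2,\ldots,u^m$ consists of at most
\[
Mk^{3/2}\le k^{m+2}\le k^{2m}
\]
complex linear equations in $c$. Let $L$ be the solution space of these equations for all $\pi\in\{0,1\}^{m-1}$. Define
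\[
G_\pi(c)=F_\pi(c)(I-Q),\qquad
p_\pi(c)=\max_{W\in\sP_1}\langle W,\Phi(G_\pi(c))\rangle^{1/2},\qquad
p=2\sum_\pi p_\pi .
\]
Each $p_\pi$ is a maximum of square roots of nonnegative quadratic forms, hence a seminorm. On $L$ we have $G_\pi=F_\pi$, so \eqref{eq:ordernorm} and \eqref{eq:quad} give $\|E(c)\|_{\sS}\le p(c)$.

\emph{Step 3: the Gaussian mean.}
Fix $\pi$ again and take $g$ independent of $u^2,\ldots,u^m$. Put $G=G_\pi(g)$, $\tilde b_i=(I-Q)b_i$ and $Z=GG^*-\E_gGG^*$. By \eqref{eq:w1},
\[
\Phi(G)=\sum_ia_i^2\|\tilde b_i\|^2\,y_iy_i^*\boxtimes N_i^2\boxtimes\cdots\boxtimes N_i^m
+\E_u[Z\boxtimes uu^*],
\]
where $N_i^j=\|x_i^j\|^2I+x_i^j(x_i^j)^*\preceq2I$. Let $W\in\sP_1$. By \eqref{eq:mono} and the hypothesis on the $y_i$, its pairing with the first sum is at most $2^{m-1}/k$.

For the second term, let $\omega=\langle W,I\boxtimes uu^*\rangle$. Then $\langle W,Z\boxtimes uu^*\rangle\le\|Z\|\,\omega$ and $\E\omega=1$. The function $\omega$ is a nonnegative Hermitian form in each $u^j$, and so are its partial expectations. For a psd matrix $A$,
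\[
\E\,((u^j)^*Au^j)^2=(\tr A)^2+\tr A^2\le2(\tr A)^2 .
\]
Using this in one mode after another gives $\E\omega^2\le2^{m-1}$. This bound is uniform in $W$, so the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:pmean}
\E p_\pi(g)^2\lesssim k^{-1}+\big(\E_u\E_g\|Z\|^2\big)^{1/2}.
\end{equation}

Let $\Xi=\max_i|\xi_i|$. Since $r\le k^{2m+1}$, Gaussian tail bounds and the independence of the modes give $\E\,\Xi^4\lesssim\log^{2m-2}(2k)$. For fixed $u^2,\ldots,u^m$, apply Lemma~\ref{lem:wishart} to $G=\sum_ig_ia_i\xi_i\,y_i\tilde b_i^*$, with $s^2=\Xi^2k^{-1}$ and $t^2=\Xi^2k^{-3/2}$. We obtain
\[
\E_u\E_g\|Z\|^2\lesssim k^{-5/2}\log^{2m}(2k)\lesssim k^{-2}.
\]
Thus \eqref{eq:pmean} is $\lesssim k^{-1}$, and $\E p(g)\lesssim k^{-1/2}$.
\end{proof}

No ordering of the dimensions was assumed, so the proposition holds with any mode in place of the first.

\subsection{Removing terms}

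We now apply partial colorings repeatedly, as Reis and Rothvoss \cite{RR} did for sums of psd matrices.

\begin{proposition}\label{prop:sparse}
Let $S\in\sS$ and $k\ge1$ satisfy $M\le k^{m+1/2}$ and $\tr S\le k^{m+1/2}$. Then there is $S'\in\sS$ with
\[
\len(S')\lesssim k^{2m},\qquad \tr S'=\tr S,\qquad \|S-S'\|_{\sS}\le1/2 .
\]
\end{proposition}

\begin{proof}
Let $\tau=\tr S$, and let $B$ be a large constant depending only on $m$. By \eqref{eq:chain}, we may start from a decomposition
\[
S=\sum_{i=1}^Rw_iP_i,\qquad P_i=v_i^1(v_i^1)^*\boxtimes\cdots\boxtimes v_i^m(v_i^m)^*,
\]
with unit vectors $v_i^j$, weights $0<w_1\le\cdots\le w_R$ and $R\le M^2$. We describe a round of reduction, to be performed as long as $R>Bk^{2m}$.

Only the first $r=\lceil R/2\rceil$ weights are changed, and all sums over $i$ below are over $[r]$. These weights are at most $2\tau/R$. Hence the numbers $a_i=w_i/\sigma$, with $\sigma=\tau\sqrt{2/R}$, satisfy $\sum_ia_i^2\le1$. Let $\Pi_j$ be the spectral projector of $\sum_ia_i^2v_i^j(v_i^j)^*$ for the eigenvalues greater than $1/k$. Its rank is at most $k$. Put
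\[
h_i^j=\Pi_jv_i^j,\qquad y_i^j=v_i^j-h_i^j,\qquad z_i^j=(v_i^j+h_i^j)/2 .
\]
These vectors have norm at most one, and
\[
v_i^j(v_i^j)^*-h_i^j(h_i^j)^*=y_i^j(z_i^j)^*+z_i^j(y_i^j)^*,\qquad
\Big\|\sum_ia_i^2y_i^j(y_i^j)^*\Big\|\le\frac1k .
\]
Replacing $v_i^j$ by $h_i^j$ in one mode after another, we get
\[
\sum_ic_ia_iP_i=\sum_ic_ia_i\,h_i^1(h_i^1)^*\boxtimes\cdots\boxtimes h_i^m(h_i^m)^*+\sum_{j=1}^mE_j(c),
\]
where $E_j(c)$ has the form in Proposition~\ref{prop:key}, with mode $j$ distinguished. Let $L_j$ and $p_j$ be the corresponding subspace and seminorm.

Let $L$ consist of those $c\in L_1\cap\cdots\cap L_m$ for which $\sum_ic_iw_i=0$ and the first sum on the right vanishes. That sum is a Hermitian matrix supported on a fixed space of dimension at most $k^m$. Therefore $L$ has codimension $\lesssim k^{2m}$. For large $B$, Lemma~\ref{lem:color} applies to $L$ and $p_1+\cdots+p_m$. With the resulting vector $c$, replace $w_i$ by $(1+c_i)w_i$ for $i\le r$. The weights remain nonnegative, and their sum remains $\tau$. At most $(1-\eta/4)R$ of them are nonzero. The tensor changes by
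\[
\Big\|\sum_ic_iw_iP_i\Big\|_{\sS}\le\sigma\sum_jp_j(c)\lesssim\frac{\tau}{\sqrt{Rk}} .
\]

The values of $R$ decrease geometrically from round to round and exceed $Bk^{2m}$ in every round performed. So the total change in the order norm is at most
$C\tau/\sqrt{Bk^{2m+1}}\le C/\sqrt B$, with $C$ independent of $B$. This is at most $1/2$ for large $B$.
\end{proof}

\subsection{Exact decompositions}

It remains to decompose the identity together with the error. We begin with an explicit decomposition near $I$, in the spirit of \cite{BCJ}. Let $D=M/n_1$. Write a Hermitian tensor in blocks as
\[
E=\sum_{\alpha,\beta}E_{\alpha\beta}\boxtimes e_\alpha e_\beta^*,
\]
where $\alpha,\beta\in[n_2]\times\cdots\times[n_m]$ label the standard basis of $\C^D$.

\begin{lemma}\label{lem:near}
If $\|E_{\alpha\beta}\|\le2^{1-m}/D$ for all $\alpha,\beta$, then $I+E\in\sS$ and
$\len(I+E)\le3^{m-1}M^2/n_1$.
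\end{lemma}

\begin{proof}
For $a,b\in[n]$ and $\zeta^3=1$, let $P_{ab\zeta}=\frac13(e_a+\zeta e_b)(e_a+\zeta e_b)^*$. Then
\[
\sum_\zeta\zeta P_{ab\zeta}=e_ae_b^*,\qquad \sum_{a,b,\zeta}P_{ab\zeta}=2nI .
\]
Consequently,
\[
I+E=\sum_{\alpha,\beta,\zeta_2,\ldots,\zeta_m}
\Big(\frac{2^{1-m}}{D}I+\zeta_2\cdots\zeta_mE_{\alpha\beta}\Big)
\boxtimes P_{\alpha_2\beta_2\zeta_2}\boxtimes\cdots\boxtimes P_{\alpha_m\beta_m\zeta_m}.
\]
Take the Hermitian part of both sides. In each of the $3^{m-1}D^2$ terms, the first factor becomes a psd matrix of size $n_1$. The other factors have rank at most one.
\end{proof}

\begin{proposition}\label{prop:flat}
For every $S\in\sS$,
\[
\len(I+S)\lesssim M^2/n_1+(\tr S)(1+\|S_1\|)\log^{2m-1}M .
\]
\end{proposition}

\begin{proof}
We may assume that $\tau=\tr S>0$. Write $S=\sum_iw_i\,y_iy_i^*\boxtimes x_ix_i^*$ with at most $M^2$ terms, where $x_i=x_i^2\boxtimes\cdots\boxtimes x_i^m$ and all vectors have norm one.

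A unitary change of basis in each mode affects neither $I$ nor the length. A coordinate of a uniformly random unit vector in $\C^n$ has squared modulus greater than $t$ with probability at most $e^{-(n-1)t}$. Choosing random bases and taking a union bound, we can arrange that $|(x_i^j)_a|^2\lesssim(\log M)/n_j$ for all $i,j,a$. Hence $|(x_i)_\alpha|^2\le\Lambda/D$ for some $\Lambda$ with $1\le\Lambda\lesssim\log^{m-1}M$.

Choose an index $i$ with probability $w_i/\tau$, and let $S'$ be the average of $s$ independent copies of $\tau\,y_iy_i^*\boxtimes x_ix_i^*$. Then $\E S'=S$. The block $DS'_{\alpha\beta}$ is an average of copies of
\[
X=\tau D\,(x_i)_\alpha\overline{(x_i)_\beta}\;y_iy_i^* ,
\]
and we have $\|X\|\le\tau\Lambda$ and $\E XX^*=\E X^*X\preceq\tau\Lambda^2S_1$. Take
\[
s=\big\lceil C\tau(1+\|S_1\|)\Lambda^2\log M\big\rceil
\]
with $C$ large. By \eqref{eq:bern} with $t=2^{1-m}$ and a union bound over the $D^2$ blocks, $E=S-S'$ satisfies the hypothesis of Lemma~\ref{lem:near} with positive probability. The claim follows from $I+S=(I+E)+S'$.
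\end{proof}

\begin{theorem}\label{thm:upper}
For all dimensions $n_1,\ldots,n_m$ and every $H$ in the interior of $\sS$,
\[
\psdrank(H)\le\len(H)\lesssim\kappa(H)^{4m/(2m+1)} .
\]
\end{theorem}

\begin{proof}
Order the modes so that $n_1\ge M^{1/m}$, and scale $H$ so that $\lambda(H)=1$. Then $H=I+S$ with $S\in\sS$, and $\kappa:=\kappa(H)=M+\tr S$. Apply Proposition~\ref{prop:sparse} with $k=\kappa^{2/(2m+1)}$. We get
\[
H=S'+\tfrac12(I+T),\qquad T=I+2(S-S'),
\]
where $\len(S')\lesssim\kappa^\theta$. Both $T$ and $2I-T$ are separable, and $\tr T=M$. In particular $\|T_1\|\le2M/n_1$. Proposition~\ref{prop:flat} gives
\[
\len(I+T)\lesssim M^{2-1/m}\log^{2m-1}M\lesssim M^\theta\le\kappa^\theta,
\]
because $2-1/m<\theta$.
\end{proof}

Proposition~\ref{prop:flat} gives a smaller exponent at fixed $\delta$ when one marginal is flat.

\begin{corollary}\label{cor:flat}
Let $n_1=\cdots=n_m=n$. If $\rho$ is a separable state with $\|\rho_1\|\le2/n$, then
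$\len(\rho_\delta)\lesssim\delta^{-2}n^{2m-1}\log^{2m-1}n$.
\end{corollary}

\begin{proof}
The state $\rho_\delta$ is a multiple of $I+\tau\rho$ with $\tau\le n^m/\delta$.
\end{proof}

For fixed $\delta$, the states $\rho_\delta$ in this corollary form a set with nonempty interior among all states. So the bound is optimal up to the logarithms, by Lockhart's count \cite[Theorem~3]{Loc}.

\section{Tensors of large psd rank}\label{sec:lower}

This section constructs tensors for which Theorem~\ref{thm:upper} is sharp. They contain a prescribed zero-one array of order $2m$ as a subtensor. We show that each term of a psd decomposition accounts for at most one entry of the array, apart from an error of small total nuclear norm. For a suitable array this requires many terms.

\subsection{The construction}

Let $k\ge1$ be an integer and $d=2\lceil\sqrt k\rceil$. Let $\phi_1,\ldots,\phi_k\in\R^d$ be the normalized indicator vectors of $k$ distinct two-element subsets of $[d]$. Then $|\phi_a^*\phi_{a'}|\le1/2$ for $a\ne a'$. Put $n_0=2m(k+d)\le10mk$ and split
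\[
\C^{n_0}=\bigoplus_{t=1}^{2m}(U_t\oplus V_t),\qquad U_t=\C^k,\quad V_t=\C^d .
\]
Let $e_{t,a}$, $a\in[k]$, be the standard basis of $U_t$. Let $\phi_{t,a}$ be the copy of $\phi_a$ in $V_t$, and let $Q_t$ be the orthogonal projector onto $V_t$. For $A=(a_1,\ldots,a_{2m})\in[k]^{2m}$, define the unit vector
\[
v_A=\frac1{\sqrt{4m}}\sum_{t=1}^{2m}(e_{t,a_t}+\phi_{t,a_t}).
\]
For an array $\chi\in\{0,1\}^{[k]^{2m}}$ and a number $b\ge1$, let
\begin{equation}\label{eq:construction}
H_{\chi,b}=I+w\sum_{A}\chi_A\,(v_Av_A^*)^{\boxtimes m}\in\C^{[n_0,\ldots,n_0]},\qquad w=b\,k^{1/2-m}.
\end{equation}
The second summand has trace at most $bk^{m+1/2}$, so $\tr H_{\chi,b}\lesssim bk^{m+1/2}$.

The vectors $\phi_a$ are short fingerprints of the labels $a$. Fingerprints and the swap test used below are familiar from \cite{BCWW}. Here they allow one mode to check a label held by another with a test of trace $\lesssim k^{m-1/2}$. Comparing the labels directly would need a test of trace $\asymp k^m$. The trace of a test is exactly the contribution of the noise to its value.

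\begin{proposition}\label{prop:structure}
If $\psdrank(H_{\chi,b})\le s$, then there is a tensor $\mathcal V\in(\C^k)^{\otimes2m}$ that differs from $\chi$ in at most $s$ entries and satisfies
$\|\mathcal V\|_*\lesssim b^{-1/2}k^{2m-1/2}$.
\end{proposition}

\begin{proof}
Write $H=H_{\chi,b}=\sum_{i=1}^s\lambda_iB^i$, where $\lambda_i\ge0$ and $B^i=B_1^i\boxtimes\cdots\boxtimes B_m^i$ has psd factors of trace one. Then $\sum_i\lambda_i=\tr H$. If $W$ is orthogonal to every $(v_Av_A^*)^{\boxtimes m}$, then
\begin{equation}\label{eq:test}
\sum_i\lambda_i\langle W,B^i\rangle=\tr W .
\end{equation}
For $t\in[2m]$, let $j(t)=\lceil t/2\rceil$ and fix a mode $j'(t)\ne j(t)$. The tests $W_t$ and $W_t'$ below act on the modes $j(t),j'(t)$, in this order, and as the identity on the other modes.

\emph{Step 1: most of the weight carries fingerprints.}
Let $\Sigma$ be the swap operator $x\boxtimes x'\mapsto x'\boxtimes x$, and put
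\[
W_t=\Big(Q_t-\frac{I}{4m}\Big)\boxtimes\Big(Q_t-\frac{I}{4m}\Big)+\frac12(I-\Sigma).
\]
It is orthogonal to every $(v_Av_A^*)^{\boxtimes m}$, and $\tr W_t\le2n_0^m$. For psd matrices $B,B'$ of trace one, let $\gamma=\tr(BQ_t)-\frac1{4m}$ and $\gamma'=\tr(B'Q_t)-\frac1{4m}$. We have
\[
(\gamma-\gamma')^2\le1-\tr(BB').
\]
Indeed, if $B,B'$ have rank one, the nonzero eigenvalues of $B-B'$ are $\pm\sqrt{1-\tr(BB')}$. The general case follows from spectral decompositions and Jensen's inequality. Hence
\[
\langle W_t,B\boxtimes B'\rangle=\gamma\gamma'+\tfrac12\big(1-\tr(BB')\big)\ge\tfrac12(\gamma^2+\gamma'^2).
\]
Call an index $i$ \emph{good} if $\tr(B^i_{j'(t)}Q_t)\ge\frac1{8m}$ for all $t$, and \emph{bad} otherwise. A bad index has $\sum_t\langle W_t,B^i\rangle\ge1/(128m^2)$. By \eqref{eq:test},
\begin{equation}\label{eq:bad}
\sum_{i\text{ bad}}\lambda_i\lesssim k^m .
\end{equation}

\emph{Step 2: a good term selects one label for each $t$.}
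Consider the psd matrix
\[
W_t'=\sum_{a=1}^ke_{t,a}e_{t,a}^*\boxtimes(Q_t-\phi_{t,a}\phi_{t,a}^*).
\]
It is orthogonal to every $(v_Av_A^*)^{\boxtimes m}$, and $\tr W_t'=k(d-1)n_0^{m-2}\lesssim k^{m-1/2}$. Let $i$ be good and $B'=B^i_{j'(t)}$. For $a\ne a'$ we have
$\phi_{t,a}\phi_{t,a}^*+\phi_{t,a'}\phi_{t,a'}^*\preceq\frac32Q_t$. So at most one label $a$ satisfies
\[
\phi_{t,a}^*B'\phi_{t,a}>\tfrac34\tr(B'Q_t).
\]
Denote it by $a_t(i)$, choosing any label if there is none. Put
\[
\mu_{it}=\sum_{a\ne a_t(i)}e_{t,a}^*B^i_{j(t)}e_{t,a}.
\]
Then $\langle W_t',B^i\rangle\ge\mu_{it}/(32m)$, so \eqref{eq:test} gives $\sum_{i\text{ good}}\lambda_i\mu_{it}\lesssim k^{m-1/2}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:good}
\sum_{i\text{ good}}\lambda_i\sqrt{\mu_{it}}\lesssim\big(k^{m-1/2}\tr H\big)^{1/2}\lesssim\sqrt b\,k^m .
\end{equation}

\emph{Step 3: reading off the array.}
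Let $X_j^i$ be the $k\times k$ block of $B_j^i$ with rows in $U_{2j-1}$ and columns in $U_{2j}$. Take this block in every mode of $H$. The identity contributes nothing, and we obtain
\begin{equation}\label{eq:read}
(4m)^{-m}w\,\chi=\sum_i\lambda_i\,X_1^i\otimes\cdots\otimes X_m^i .
\end{equation}
For a psd matrix $B$ and orthogonal projectors $P,P'$, the factorization $PBP'=(PB^{1/2})(B^{1/2}P')$ shows that
\begin{equation}\label{eq:block}
\|PBP'\|_*\le\sqrt{\tr(PB)\tr(P'B)} .
\end{equation}
In particular, $\|X_j^i\|_*\le1$. For good $i$, let $Y_j^i$ agree with $X_j^i$ in the entry $(a_{2j-1}(i),a_{2j}(i))$ and vanish elsewhere. Removing first the other rows and then the other columns, we get from \eqref{eq:block}
\[
\|X_j^i-Y_j^i\|_*\le\sqrt{\mu_{i,2j-1}}+\sqrt{\mu_{i,2j}},\qquad \|Y_j^i\|_*\le1 .
\]
The nuclear norm of a tensor product of matrices is at most the product of their nuclear norms. A telescoping sum therefore gives
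\[
\|X_1^i\otimes\cdots\otimes X_m^i-Y_1^i\otimes\cdots\otimes Y_m^i\|_*\le\sum_{t=1}^{2m}\sqrt{\mu_{it}} .
\]
Now let
\[
\mathcal V=\chi-\frac{(4m)^m}{w}\sum_{i\text{ good}}\lambda_i\,Y_1^i\otimes\cdots\otimes Y_m^i .
\]
Each subtracted term has at most one nonzero entry. By \eqref{eq:bad}, \eqref{eq:good} and \eqref{eq:read},
$\|\mathcal V\|_*\lesssim\sqrt b\,k^m/w=b^{-1/2}k^{2m-1/2}$.
\end{proof}

\subsection{The lower bound}

We need an array whose nuclear norm stays large when a quarter of its entries are changed arbitrarily. This is an analogue of matrix rigidity, with the nuclear norm in place of the rank.

\begin{lemma}\label{lem:rigid}
For every $k\ge1$, there is $\chi\in\{0,1\}^{[k]^{2m}}$ such that $\|\mathcal V\|_*\gtrsim k^{2m-1/2}$ for every tensor $\mathcal V$ that differs from $\chi$ in at most $k^{2m}/4$ entries.
\end{lemma}

\begin{proof}
Let $K=k^{2m}$, and let $\eps=(\eps_A)$ be an array of independent uniform signs. Denote by $N(\eps)$ the largest modulus of the pairing of $\eps$ with a product of $2m$ complex unit vectors. The unit sphere of $\C^k$ has a $\frac1{4m}$-net with at most $(1+8m)^{2k}$ points, and restricting each factor to this net loses at most a factor of two. For a fixed product, the real and imaginary parts of the pairing are subgaussian with parameter at most one. Hence $\E N(\eps)\lesssim\sqrt k$.

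Suppose that every zero-one array can be turned into a tensor of nuclear norm at most $\Lambda$ by changing at most $K/4$ entries. Let $\mathcal V$ be such a tensor for the array $\chi_A=(1+\eps_A)/2$, and let $\psi(t)=\min\{1,\max\{0,t\}\}$. Since $\eps_A\chi_A=\chi_A$ and $\psi$ takes values in $[0,1]$,
\[
\sum_A\eps_A\psi(\re\mathcal V_A)\ge\sum_A\chi_A-K/4 .
\]
The right side has mean $K/4$. By \eqref{eq:contr},
\[
\frac K4\le\E\sup_{\|\mathcal V\|_*\le\Lambda}\Big|\sum_A\eps_A\psi(\re\mathcal V_A)\Big|
\le2\Lambda\,\E N(\eps)\lesssim\Lambda\sqrt k .
\]
So the supposition fails when $\Lambda$ is a small constant times $k^{2m-1/2}$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $n_1=\cdots=n_m=n$ and $0<\delta<1$. There is a separable state $\rho$ with
\[
\psdrank(\rho_\delta)\gtrsim\min\Big\{n^{2m},\Big(\frac{1-\delta}{\delta}\,n^m\Big)^{\theta}\Big\}.
\]
\end{theorem}

\begin{proof}
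By Proposition~\ref{prop:structure} and Lemma~\ref{lem:rigid}, there is $b_0\ge1$, depending only on $m$, such that
\begin{equation}\label{eq:lowerk}
\psdrank(H_{\chi,b})>k^{2m}/4
\end{equation}
for all $k\ge1$ and $b\ge b_0$, where $\chi$ is the array from the lemma. Put
\[
\tau=\frac{1-\delta}{\delta}\,n^m,\qquad
k=\Big\lfloor\min\Big\{\frac n{10m},\Big(\frac{\tau}{b_0}\Big)^{2/(2m+1)}\Big\}\Big\rfloor .
\]
If $k=0$, then $\min\{n^{2m},\tau^\theta\}\lesssim1$ and $\rho=I/M$ will do. Otherwise $k^{2m}\gtrsim\min\{n^{2m},\tau^\theta\}$. Take $b=\tau/k^{m+1/2}\ge b_0$.

Since $n_0\le n$, we may regard the $v_A$ as vectors in $\C^n$. Define $H\in\C^{[n,\ldots,n]}$ by \eqref{eq:construction}, with the identity of the larger space. Compressing each factor of a psd decomposition of $H$ to $\C^{n_0}$ gives one of $H_{\chi,b}$. Hence \eqref{eq:lowerk} also holds for $H$. Finally, $\lambda(H)\ge1$ and $\tr H\le n^m+\tau=n^m/\delta$. So $\kappa(H)\le n^m/\delta$, and $H/\tr H$ has the form \eqref{eq:noise}.
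\end{proof}

Combining Theorems~\ref{thm:upper} and \ref{thm:lower} with \eqref{eq:chain} gives the main result.

\begin{theorem}\label{thm:main}
Let $m\ge2$, $n_1=\cdots=n_m=n\ge2$ and $0<\delta\le1/2$. Then, with maxima over all separable states $\rho$,
\[
\max_\rho\psdrank(\rho_\delta)\asymp\max_\rho\len(\rho_\delta)\asymp
\min\Big\{n^{2m},\Big(\frac{n^m}{\delta}\Big)^{4m/(2m+1)}\Big\}.
\]
For $1/2<\delta<1$ the same holds, with constants that also depend on $\delta$.
\end{theorem}

\subsection{Consequences and examples}

\begin{example}
In $\C^{[n,n]}$, the largest psd rank of $\rho_\delta$ has order $n^{16/5}$ for fixed $\delta$, order $n^{18/5}$ for $\delta=n^{-1/4}$, and order $n^4$ for $\delta\le n^{-1/2}$. In $\C^{[n,n,n]}$ it has order $n^{36/7}$ for fixed $\delta$. By Corollary~\ref{cor:flat}, the orders at fixed $\delta$ cannot be reached by states with a maximally mixed marginal.
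\end{example}

\begin{example}
A psd decomposition of a state with $s$ terms is a way for $m$ parties to prepare it locally from a shared random variable with $s$ values. For two parties of dimension $n$ and a fixed noise level, exact preparation of $\rho_\delta$ thus needs a shared register of $\frac{16}5\log_2n+O(1)$ bits in the worst case.
\end{example}

The flattening method of \cite[Lemma~4.1]{DNY} looks for a rank decomposition of $\bT(H)$ with psd factors. Such a decomposition can fail to exist even when the tensor is almost entirely noise.

\begin{corollary}
Let $n_1=\cdots=n_m=n$ be large in terms of $m$. There are a separable state $\rho$ and a noise level $\delta$ with $1-\delta\lesssim n^{-(m+1)/(2m)}$ such that every state $H$ sufficiently near $\rho_\delta$ is separable and satisfies $\psdrank(H)>\rank\bT(H)$.
\end{corollary}

\begin{proof}
Expanding in a basis of all modes but one shows that $\rank\bT(H)\le n^{2m-2}$. Let $(1-\delta)/\delta=Cn^{-(m+1)/(2m)}$. Since $\theta\big(m-\frac{m+1}{2m}\big)=2m-2$, Theorem~\ref{thm:lower} gives $\psdrank(\rho_\delta)>n^{2m-2}$ when $C$ and $n$ are large. The state $\rho_\delta$ is interior to $\sS$, and the states of psd rank at most $n^{2m-2}$ form a compact set \cite[Theorem~2]{Loc}.
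\end{proof}

\begin{remark}
Theorem~\ref{thm:main} also holds for $\R$-separable states and real decompositions. The tensors \eqref{eq:construction} are $\R$-separable, which gives the lower bound. Conversely, an $\R$-separable tensor is invariant under transposition in each mode. Averaging a complex decomposition over these transpositions replaces each factor $B$ by the real psd matrix $(B+B^T)/2$. Hence the real and complex psd ranks agree, and the real length is at most $2^m$ times the complex length.
\end{remark}

\section{Conclusions and discussions}\label{sec:concl}

The psd rank and the length of a separable Hermitian tensor are at most a constant times $\kappa(H)^{4m/(2m+1)}$. For equal dimensions, this bound and Carath\'eodory's together give the worst-case order \eqref{eq:law} at every noise level $\delta\le1/2$. At a fixed noise level, that order is polynomially larger than what dimension counts give and polynomially smaller than the dimension of the space.

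The constants depend on $m$ and have not been optimized. Both bounds are existence statements. The array in Lemma~\ref{lem:rigid} is found by averaging, and the seminorm in Proposition~\ref{prop:key} involves an optimization over $\sP$.

\begin{problem}
Given a positive decomposition of $H-\lambda I$ with $\lambda>0$, can a positive decomposition of $H$ with $\lesssim(\tr H/\lambda)^{\theta}$ terms be computed in polynomial time?
\end{problem}

Our extremal tensors have very uneven marginals, because half of their weight outside the noise lies in the small fingerprint spaces. With flat marginals, Corollary~\ref{cor:flat} determines the largest length at fixed $\delta$ up to logarithms, but it does not determine the largest psd rank.

\begin{problem}
What is the largest psd rank of $\rho_\delta$, as a function of $n$ and $\delta$, when all marginals of $\rho$ are maximally mixed?
\end{problem}

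\end{document}
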